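\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Log}{Log}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Structural controllability criteria for linear one-dimensional hyperbolic systems and flows in networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

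\begin{abstract}
We determine which coupling graphs make a linear one-dimensional hyperbolic system, with diagonal in-domain coefficients, exactly controllable for almost every value of its boundary coefficients. Lin's classical conditions govern approximate controllability, but not exact controllability. For arbitrary travel times, we give a necessary and sufficient counting condition involving only the graph and the rational relations among the travel times. When it fails, exact controllability is lost on an open set of coefficients. The condition can be tested in polynomial time for rationally independent travel times, and is coNP-complete in general. For flows in strongly connected networks with rationally independent travel times, we characterize the sets of vertices from which the flow is null controllable for almost every routing. The size of such a set is at least half the directed pathwidth of the network.

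\medskip
\noindent Keywords: hyperbolic systems, exact controllability, structural controllability, flows in networks, amoebas, matroids.
\end{abstract}

\section{Introduction}

Pipelines, open channels and transmission lines are commonly described by transport equations that exchange information at their endpoints \cite{BC}. For a large network, one often knows which equations are coupled and where the actuators act, but not the values of the coupling coefficients. This paper studies what that information implies for the controllability of
\begin{equation}\label{eq:hyp}
\begin{cases}
\partial_tR(t,x)+\Lambda(x)\partial_xR(t,x)+D(x)R(t,x)=0,& t>0,\ x\in(0,1),\\[1mm]
\begin{pmatrix}R^+(t,0)\\R^-(t,1)\end{pmatrix}
=M\begin{pmatrix}R^+(t,1)\\R^-(t,0)\end{pmatrix}+Bu(t),& t\ge0.
\end{cases}
\end{equation}
Here $R(t,x)\in\R^n$, $u(t)\in\R^m$, the matrices $\Lambda$ and $D$ are diagonal, and $R^+$, $R^-$ collect the components with positive and negative speed. Some entries of $M$ and $B$ are prescribed to be zero. The others, called the \emph{weights}, are independent real parameters.

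In finite dimension the question is settled by Lin's theorem \cite{Lin,SP}: a system is controllable for almost all weights if and only if every state is accessible from the inputs in the coupling graph and the graph has a matching covering the states. This theorem underlies much of the control theory of networks \cite{DCW,LSB}. It has versions for networks whose nodes are finite-dimensional systems \cite{Commault} and for discrete-time systems with delays \cite{WBC}.

For System~\eqref{eq:hyp}, exact controllability is well understood when the controls act on all components entering at one end \cite{CN,HO}. Geometric conditions are known for wave equations on graphs \cite{DZ,AE,ADJL}, and Kalman-type conditions for network flows with equal travel times \cite{EKNS,EK}. Difference equations of dimension two with two delays are analyzed in \cite{CMS}. The work closest to ours is that of Chitour, Fueyo, Mazanti and Sigalotti \cite{CFMS}, which builds on \cite{CFMS0,FC}. They obtain frequency criteria for the approximate and the $L^1$-exact controllability of \eqref{eq:hyp} with general $M$ and $B$. They also show that a flow controlled at its vertices can be approximately controllable only on a union of cycles. Their exact criterion is a rank condition over a continuum of matrices, and it does not say which graphs satisfy it.

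An example shows that Lin's conditions cannot be the answer. Consider a ring of three transport equations with travel times $\tau_1,\tau_2,\tau_3$, written in terms of its boundary values as
\begin{equation}\label{eq:ring}
y_j(t)=y_{j-1}(t-\tau_{j-1})+b_ju(t),\qquad j\in\Z/3\Z .
\end{equation}
By \cite{CFMS}, approximate controllability means that $b_1+b_2e^{p\tau_1}+b_3e^{p(\tau_1+\tau_2)}$ does not vanish for $p\in 2\pi i\Z/(\tau_1+\tau_2+\tau_3)$. This holds for almost every $b$. Exact controllability requires a uniform lower bound. For rationally independent travel times, such a bound holds if and only if one of the numbers $|b_j|$ exceeds the sum of the other two. So exact controllability holds on one open set of parameters and fails on another. If the third actuator is removed, it holds for almost every $(b_1,b_2)$.

Our main result, Theorem~\ref{th:main}, identifies the obstruction for every graph and every choice of travel times. We call a set of states \emph{resonant} if it satisfies an explicit family of counting inequalities. System~\eqref{eq:hyp} is null controllable for almost all weights if and only if there is no resonant set. It is exactly controllable for almost all weights if and only if, in addition, Lin's matching condition holds. A resonant set destroys both properties on an open set of weights. By contrast, Lin's conditions characterize generic approximate controllability, and also the existence of some exactly controllable weights (Theorem~\ref{th:lin}). For rationally independent travel times, resonant sets can be detected in polynomial time. In general, detecting them is NP-complete (Theorem~\ref{th:complexity}).

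We then turn to flows in strongly connected networks with rationally independent travel times. We characterize the sets of vertices from which the flow can be steered to zero for almost every routing (Theorem~\ref{th:flow}). Cycles are no longer the only admissible networks, but a different topological obstruction appears: $m$ controlled vertices can suffice only if the directed pathwidth is at most $2m$.

That the counting inequalities are necessary for an obstruction follows from a dimension count. The difficulty is the converse. One must produce a nondegenerate complex solution of an overdetermined system whose coefficients are sparse and real, and whose frequency variables have constrained moduli. We do so by combining Rado's theorem on independent transversals \cite{Rado,Lovasz} with the formula of Draisma, Rau and Yuen for the dimension of an amoeba \cite{DRY}. The resulting count is a relative of Bernstein's solvability condition for sparse polynomial systems \cite{Bernstein}. It resembles the Laman-type counts for periodic frameworks \cite{MT}.

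Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:problem} recalls the frequency criteria and defines resonant sets. The structural criteria are stated and proved in Section~\ref{sec:criteria}, and their complexity is studied in Section~\ref{sec:complexity}. Section~\ref{sec:flows} treats flows in networks.

\section{Notation}\label{sec:notation}

We write $|J|$ for the cardinality of a finite set, $e_i$ for the canonical basis vectors, and $\C^*=\C\setminus\{0\}$. For $z\in(\C^*)^\ell$ and $\rho\in\Z^\ell$, we set $z^\rho=\prod_kz_k^{\rho_k}$ and $\Log z=(\log|z_k|)_k$. Exponentials of vectors are taken componentwise. A subspace of $\R^\ell$ is \emph{rational} if it is spanned by integer vectors. ``Null'' and ``almost all'' refer to Lebesgue measure. The exponent $q\in[1,+\infty)$ is fixed throughout, and states and controls belong to $L^q$.

Given finitely many delays, we choose a vector $\omega\in\R^\ell$, $\ell\ge1$, with rationally independent entries, such that each delay has the form $\rho\cdot\omega$ with $\rho\in\Z^\ell$. We set
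\[
\mathcal Z=\{z\in(\C^*)^\ell\mid \Log z\in\R\omega\}.
\]
By Kronecker's theorem, the points $e^{-p\omega}$ with $\Re p=\sigma$ are dense in $\{z\mid\Log z=-\sigma\omega\}$.

\section{Controllability problems and delay graphs}\label{sec:problem}

\subsection{Frequency criteria}

We assume, as in \cite{CFMS}, that each $\Lambda_{jj}$ has constant sign, that $\Lambda_{jj},1/\Lambda_{jj}\in L^\infty(0,1)$, and that $D_{jj}\in L^1(0,1)$. Both $\Lambda$ and $D$ are fixed. Set
\[
\tau_j=\int_0^1\frac{dx}{|\Lambda_{jj}|},\quad
\zeta_j=\int_0^1\frac{D_{jj}\,dx}{|\Lambda_{jj}|},\quad
K=M\diag(e^{-\zeta_j}),\quad T_*=\sum_{j=1}^n\tau_j .
\]
By \cite[Section~3.1]{CFMS}, an isomorphism from $L^q((0,1),\R^n)$ onto $\Sigma^q=\prod_jL^q(-\tau_j,0)$ transforms \eqref{eq:hyp} into
\begin{equation}\label{eq:diff}
y_i(t)=\sum_{j=1}^nK_{ij}\,y_j(t-\tau_j)+(Bu(t))_i,\qquad i=1,\dots,n .
\end{equation}
Since $K$ and $M$ differ by a fixed scaling of the columns, we use the free entries of $(K,B)$ as weights.

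The system is \emph{exactly controllable} in time $T$ if every state can be steered to every state in time $T$. It is \emph{approximately controllable} if this can be done up to an arbitrarily small error, and \emph{null controllable} if every state can be steered to zero. Let $H(p)=\diag(e^{p\tau_j})-K$. We use the following results \cite[Theorems~4.1 and~5.1]{CFMS}.
\begin{enumerate}
\item[(F1)] A state that is reachable from zero in some time is reachable from zero in time $T_*$.
\item[(F2)] Approximate controllability in time $T_*$ holds if and only if $\rank[K,B]=n$ and $\rank[H(p),B]=n$ for all $p\in\C$.
\end{enumerate}
Writing $\tau_j=\rho_j\cdot\omega$, we consider the stronger rank condition
\begin{equation}\label{eq:H}
\rank\big[\diag(z^{-\rho_j})-K,\;B\big]=n\qquad\text{for all }z\in\mathcal Z .
\end{equation}

\begin{proposition}\label{prop:hautus}
If \eqref{eq:H} holds, then System~\eqref{eq:hyp} is null controllable in time $T_*$. Otherwise it is not null controllable in any time. The system is exactly controllable in some time, or equivalently in time $T_*$, if and only if \eqref{eq:H} holds and $\rank[K,B]=n$. The pairs $(K,B)$ satisfying both conditions form an open set.
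\end{proposition}

For exact controllability and $q=1$, this is \cite[Theorem~5.2]{CFMS}. The other cases follow quickly from the corona theorem of \cite{FC}. We use them only as a tool and prove them in the Appendix.

\subsection{Delay graphs and resonant sets}

The following setting covers both System~\eqref{eq:hyp} and the flows of Section~\ref{sec:flows}.

\begin{definition}
A \emph{delay graph} $\G$ consists of disjoint finite sets $V$ (the \emph{states}) and $U$ (the \emph{inputs}), whose elements are called nodes, and a finite set $E$ of arcs. An arc $\eps$ has a tail $\eps^-\in V\cup U$, a head $\eps^+\in V$, and a delay $\tau_\eps=\rho_\eps\cdot\omega$. The delay is positive if $\eps^-\in V$ and zero if $\eps^-\in U$. Arcs with the same tail and head have different delays.

A vector of weights $a\in\R^E$ is \emph{singular} if there exist $g\in\C^V\setminus\{0\}$ and $z\in\mathcal Z$ such that
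\begin{equation}\label{eq:kernel}
\sum_{\eps^-=j}a_\eps z^{\rho_\eps}g_{\eps^+}=
\begin{cases}g_j&\text{for }j\in V,\\0&\text{for }j\in U.\end{cases}
\end{equation}
\end{definition}

The delay graph of System~\eqref{eq:hyp} has one state for each component and one input for each control. Each free entry $K_{ij}$ gives an arc $j\to i$ of delay $\tau_j$, and each free entry $B_{il}$ gives an arc $l\to i$. Then \eqref{eq:kernel} says that $g$ lies in the left kernel of the matrix in \eqref{eq:H}. Hence \eqref{eq:H} fails exactly when the weights are singular.

We call $\G$ \emph{accessible} if every state can be reached from an input along a directed path. A \emph{full matching} assigns to each state an arc entering it, in such a way that these arcs have distinct tails. If a full matching exists, then $\rank[K,B]=n$ for almost all weights. If none exists, then $\rank[K,B]<n$ for all weights.

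The \emph{terms} of a node $j$ are the pairs $(\eps^+,\tau_\eps)$ with $\eps^-=j$, together with $(j,0)$ if $j\in V$. They index the monomials in the $j$th equation of \eqref{eq:kernel}. A term $(i,\gamma)$ \emph{lies in} a set $S\subset V$ if $i\in S$. Let $N[S]$ be the set of nodes having a term in $S$. It consists of $S$ and the tails of the arcs with head in $S$.

For $J\subset N[S]$, form a bipartite multigraph on disjoint copies of $J$ and $S$. It has an edge labeled $\gamma$ between $j$ and $i$ for each term $(i,\gamma)$ of $j$ lying in $S$. We define:
\begin{itemize}
\item $r_S(J)$, equal to $|S|$ minus the number of connected components of this multigraph;
\item $d_S(J)$, the dimension over $\Q$ of the span of the alternating sums of the labels along its cycles.
\end{itemize}

\begin{definition}\label{def:res}
A nonempty set $S\subset V$ is \emph{resonant} if
\begin{equation}\label{eq:count}
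\varphi_S(J):=2|J|-2r_S(J)-d_S(J)\le1\qquad\text{for every }J\subset N[S].
\end{equation}
\end{definition}

Informally, a solution of \eqref{eq:kernel} with support $S$ must satisfy the $|J|$ complex equations indexed by $J$. These equations involve $r_S(J)$ complex ratios of entries of $g$, together with $d_S(J)$ independent phases and one growth rate.

There is an equivalent linear description. Let $L_S(J)\subset\Q^V\times\R$ be the rational span of the vectors $(e_i-e_{i'},\gamma-\gamma')$, where $(i,\gamma)$ and $(i',\gamma')$ are terms of a same node of $J$ and lie in $S$. The projection of $L_S(J)$ on $\Q^V$ has dimension $r_S(J)$. The kernel of this projection is the image of the cycle space of the multigraph, so it has dimension $d_S(J)$. Therefore
\begin{equation}\label{eq:phi}
\varphi_S(J)=2|J|-r_S(J)-\dim_\Q L_S(J).
\end{equation}
The last two quantities are dimensions of sums of subspaces indexed by $J$, so $\varphi_S$ is supermodular. Note also that $S$ is not resonant if some node $j$ has exactly one term in $S$, because then $\varphi_S(\{j\})=2$.

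\section{Structural controllability criteria}\label{sec:criteria}

\subsection{Statement of the criteria}

In the next two theorems, $\G$ is the delay graph of System~\eqref{eq:hyp} and the travel times are arbitrary.

\begin{theorem}\label{th:lin}
The following assertions are equivalent, controllability being understood in time $T_*$:
\begin{enumerate}
\item $\G$ is accessible and has a full matching;
\item the system is approximately controllable for almost all weights;
\item the system is approximately controllable for some weights;
\item the system is exactly controllable for a nonempty open set of weights.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:main}
\begin{enumerate}
\item If $\G$ has no resonant set, then System~\eqref{eq:hyp} is null controllable in time $T_*$ for almost all weights. If $\G$ also has a full matching, then the system is exactly controllable in time $T_*$ for an open set of weights of full measure.
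\item If $\G$ has a resonant set, then there is a nonempty open set of weights for which the system is not null controllable in any time.
\end{enumerate}
In particular, System~\eqref{eq:hyp} is exactly controllable for almost all weights if and only if $\G$ has a full matching and no resonant set.
\end{theorem}

Theorem~\ref{th:main} follows at once from Proposition~\ref{prop:hautus} and the next result.

\begin{theorem}\label{th:graph}
Let $\G$ be any delay graph. If $\G$ has no resonant set, then the singular weights form a null set. Otherwise they form a set with nonempty interior.
\end{theorem}

\begin{remark}
If $\G$ is accessible, then $|N[S]|\ge|S|+1$ for every nonempty $S$. Since $r_S\le|S|-1$, this gives $\varphi_S(N[S])\ge4-d_S(N[S])$. A resonant set in an accessible graph therefore needs three rationally independent delays, as in \eqref{eq:ring}. For equal delays, Theorem~\ref{th:main} reduces to Lin's criterion.
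\end{remark}

For unions of cycles, the case singled out in \cite[Section~6]{CFMS}, the criterion takes the following form.

\begin{corollary}\label{cor:rings}
Assume that the arcs between states form disjoint cycles covering $V$, and that $\tau_1,\dots,\tau_n$ are rationally independent. Then System~\eqref{eq:hyp} is exactly controllable for almost all weights if and only if, for each cycle, there is a nonempty set $I$ of inputs, each acting on that cycle, which together act on at most $2|I|$ of its states.
\end{corollary}

\begin{proof}
The cycles form a full matching. A resonant set $S$ is a union of cycles, since otherwise some state has exactly one term in $S$. Let $S$ be such a union, and let $J=J_1\cup I$ with $J_1\subset S$ and $I\subset N[S]\cap U$. By independence, $\dim_\Q L_S(J)=|J_1|+r_S(I)$. Hence
\[
\varphi_S(J)=\big(|J_1|-r_S(J)\big)+\big(2|I|-r_S(I)\big).
\]
Taking $J=S$ shows that a resonant set is a single cycle. For a single cycle, the first bracket is at most $1$, with equality when $J_1=S$. So $S$ is resonant if and only if $2|I|\le r_S(I)$ for all $I$. Splitting $I$ according to the connected components of its multigraph, we see that this holds if and only if every nonempty $I$ acts on at least $2|I|+1$ states of $S$.
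\end{proof}

\subsection{Sparse systems with real coefficients}

Let $A_1,\dots,A_k$ be nonempty finite subsets of $\Z^s\times\Z^\ell$, and consider
\[
f_j(x)=\sum_{\mu\in A_j}c_{j\mu}x^\mu,\qquad x=(g,z)\in(\C^*)^s\times(\C^*)^\ell,
\]
with real coefficients $c=(c_{j\mu})\in\R^\nu$. For $J\subset\{1,\dots,k\}$, let $L_J\subset\R^{s+\ell}$ be the span of the differences $\mu-\mu'$ with $\mu,\mu'\in A_j$ and $j\in J$. Let $r(J)$ be the dimension of its projection on $\R^s$. Set
\[
d(J)=\dim\big(L_J\cap(\{0\}\times\R^\ell)\big),\qquad\varphi(J)=2|J|-2r(J)-d(J),
\]
so that $\dim L_J=r(J)+d(J)$.

\begin{proposition}\label{prop:sparse}
Let $\mathcal C$ be the set of $c\in\R^\nu$ for which $f_1,\dots,f_k$ have a common zero in $(\C^*)^s\times\mathcal Z$. If $\varphi(J)\le1$ for every $J$, then $\mathcal C$ has nonempty interior. Otherwise $\mathcal C$ is null.
\end{proposition}

We begin with the dimension count. Because the coefficients are real, a complex equation may impose only one real condition on them, and the count must allow for this. Set $\Xi=\R^s\times\R\omega$. For a subspace $\Theta$ of $\R^{s+\ell}$, let $r_\Theta(J)$ be the dimension of the space of linear forms $\theta\mapsto\mu\cdot\theta$ on $\Theta$, with $\mu\in L_J$. Note that $r_\Xi(J)\le r(J)+1$.

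\begin{lemma}\label{lem:count}
Let $\Xi\subset\Theta\subset\R^{s+\ell}$. Assume that the set of $c$ for which $f_1,\dots,f_k$ have a common zero $e^{\xi+i\theta}$, with $\xi\in\Xi$ and $\theta\in\Theta$, is not null. Then $2|J|\le r_\Xi(J)+r_\Theta(J)$ for every $J$.
\end{lemma}

\begin{proof}
Fix $J$ and points $\mu_j\in A_j$. The equation $f_j=0$ reads
\begin{equation}\label{eq:fj}
\sum_{\mu\in A_j}c_{j\mu}e^{(\mu-\mu_j)\cdot(\xi+i\theta)}=0 .
\end{equation}
Call $j$ \emph{real at $\theta$} if $(\mu-\mu_j)\cdot\theta\in\pi\Z$ for all $\mu\in A_j$. As a real linear condition on $c$, \eqref{eq:fj} has rank one if $j$ is real at $\theta$, and rank two otherwise. By assumption, there is $I\subset J$ such that, for a non-null set of $c$, there is a common zero at which $I$ is exactly the set of real indices in $J$.

Let $I\subset J'\subset J$. The equations indexed by $J'$ depend only on the classes of $\xi$ and $\theta$ modulo the annihilator of $L_{J'}$. These classes range over a space of dimension $r_\Xi(J')+r_\Theta(J')$. Those for which $I$ is the set of real indices in $J'$ form countably many open subsets of affine subspaces of codimension $r_\Theta(I)$. Over each of these subsets, the solutions $c$ form a smooth vector bundle with fibers of dimension $\nu-|I|-2|J'\setminus I|$. The union of the projections of these bundles on $\R^\nu$ is not null, so their common dimension is at least $\nu$. This gives
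\[
|I|+2|J'\setminus I|\le r_\Xi(J')+r_\Theta(J')-r_\Theta(I).
\]
For $J'=I$ we get $|I|\le r_\Xi(I)\le r_\Theta(I)$. Adding $|I|\le r_\Theta(I)$ to the inequality for $J'=J$ proves the lemma.
\end{proof}

The existence part rests on two known theorems.

\medskip\noindent
\textbf{Rado's theorem} \cite{Rado,Lovasz}. \emph{Let $F_1,\dots,F_k$ be subspaces of a finite-dimensional real vector space. The largest rank of a family $(v_j)$ with $v_j\in F_j$ is $k-\max_J\big(|J|-\dim\sum_{j\in J}F_j\big)$.}

\medskip\noindent
Since rank is detected by minors, almost every such family has this largest rank.

\medskip\noindent
\textbf{The dimension of an amoeba} \cite[Theorem~1]{DRY}. \emph{Let $Y\subset(\C^*)^\ell$ be an irreducible closed algebraic subvariety. Then
\begin{equation}\label{eq:DRY}
\dim_\R\Log Y=\min_G\big(2\dim_\C\overline{GY}-\dim_\C G\big),
\end{equation}
where $G$ ranges over the algebraic subtori of $(\C^*)^\ell$ and the bar denotes Zariski closure.}

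\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
If $\mathcal C$ is not null, then Lemma~\ref{lem:count} with $\Theta=\R^{s+\ell}$ gives $2|J|\le(r(J)+1)+(r(J)+d(J))$, that is, $\varphi(J)\le1$ for all $J$. Assume conversely that $\varphi(J)\le1$ for all $J$.

\medskip\noindent
\emph{Step 1: choice of real coefficients.} We restrict to coefficients with $\sum_\mu c_{j\mu}=0$ for each $j$, so that all $f_j$ vanish at $\mathbf 1=(1,\dots,1)$. The gradient of $f_j$ at $\mathbf 1$ is $v_j=\sum_\mu c_{j\mu}\mu$. It ranges over all of $L_{\{j\}}$, independently for different $j$.

Let $F$ be the span of $v_1,\dots,v_k$. There are countably many rational subspaces $W$ of $\{0\}\times\R^\ell$. Applying Rado's theorem in each quotient $\R^{s+\ell}/W$, we can fix a real $c$ such that, for all these $W$,
\[
\dim F-\dim(F\cap W)=k-\max_J\big(|J|-\dim L_J+\dim(L_J\cap W)\big).
\]
We have $2(|J|-\dim L_J)=\varphi(J)-d(J)\le1$, so $|J|\le\dim L_J$. Taking $W=0$ gives $\dim F=k$. For general $W$, the dimension of $L_J\cap W$ is bounded both by $d(J)$ and by $\dim W$. Hence
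\begin{equation}\label{eq:FW}
2\dim(F\cap W)=\max_J\big(\varphi(J)-d(J)+2\dim(L_J\cap W)\big)\le1+\dim W .
\end{equation}

\noindent
\emph{Step 2: the amoeba has codimension at most one.} Since $\dim F=k$, the common zero set of the $f_j$ in $(\C^*)^{s+\ell}$ is smooth at $\mathbf 1$, with tangent space the annihilator of $F$. Let $X$ be its irreducible component through $\mathbf 1$. Let $Y$ be the Zariski closure of the projection of $X$ on $(\C^*)^\ell$.

Let $G\subset(\C^*)^\ell$ be a subtorus, and let $W\subset\{0\}\times\R^\ell$ be spanned by the exponents of the characters that are trivial on $G$. Then $W$ is rational and $\dim W=\ell-\dim G$. Consider the map $X\times G\to(\C^*)^\ell$ sending $((g,z),z')$ to $zz'$. The annihilator of the range of its differential at $(\mathbf 1,\mathbf 1)$ is the complexification of $F\cap W$. Thus $\dim\overline{GY}\ge\ell-\dim(F\cap W)$, and \eqref{eq:FW} yields
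\[
2\dim\overline{GY}-\dim G\ge2\ell-(1+\dim W)-(\ell-\dim W)=\ell-1 .
\]
By \eqref{eq:DRY}, $\dim\Log Y\ge\ell-1$.

\medskip\noindent
\emph{Step 3: the direction $\omega$ supplies the missing dimension.} Let $X^\circ$ be the nonempty Zariski open subset of $X$ on which $df_1,\dots,df_k$ are independent. It is a manifold, and its projection is dense in $Y$ for the Euclidean topology. Therefore the semialgebraic set
\[
\mathcal R=\{(|z_1|,\dots,|z_\ell|)\mid(g,z)\in X^\circ\}
\]
has the same dimension as $\Log Y$. We claim that $\Log\mathcal R+\R\omega$ has nonempty interior. This is clear if $\dim\mathcal R=\ell$.

If $\dim\mathcal R=\ell-1$, then $\Log\mathcal R$ contains a smooth piece of hypersurface, and some nonzero polynomial $P=\sum_\rho P_\rho t^\rho$ vanishes on $\mathcal R$. Suppose that $\omega$ is tangent to this piece at every point. Then the piece contains a segment $\{\xi+\sigma\omega\mid|\sigma|<\sigma_0\}$, and
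\[
\sum_\rho P_\rho e^{\rho\cdot\xi}e^{\sigma\rho\cdot\omega}=0\qquad\text{for }|\sigma|<\sigma_0 .
\]
The numbers $\rho\cdot\omega$ are distinct, so $P=0$, a contradiction. Hence $\omega$ is transverse to the piece at some point, and the claim follows.

\medskip\noindent
\emph{Step 4: a persistent zero.} By Step~3 and Sard's theorem, the map $X^\circ\times\R\to\R^\ell$ given by $((g,z),\sigma)\mapsto\Log z-\sigma\omega$ attains a regular value $\eta$. Replace each $f_j(g,z)$ by $f_j(g,e^\eta z)$. The new coefficients are still real, and the zero set is translated so that the regular value becomes $0$. For the new coefficients, the map
\[
(g,z,\sigma)\mapsto\big(f_1(g,z),\dots,f_k(g,z),\Log z-\sigma\omega\big)\in\C^k\times\R^\ell
\]
has a zero at which it is a submersion. By the implicit function theorem, it still has a zero after any small change of the coefficients. So $\mathcal C$ has nonempty interior.
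\end{proof}

\subsection{Proofs of the criteria}

\begin{proof}[Proof of Theorem~\ref{th:graph}]
Fix a nonempty $S\subset V$ and consider solutions of \eqref{eq:kernel} for which $g$ has support exactly $S$. The equations with $j\notin N[S]$ hold trivially. For $j\in N[S]$, the $j$th equation has one monomial $g_iz^\rho$ for each term $(i,\rho\cdot\omega)$ of $j$ lying in $S$, and these monomials are distinct. We obtain a system of the form studied in Proposition~\ref{prop:sparse}, with $s=|S|$ and $\varphi=\varphi_S$.

Its coefficients are distinct weights, except that the coefficient of the term $(j,0)$, $j\in S$, is fixed to $-1$. This normalization is harmless, because $\mathcal C$ is invariant under multiplication of each equation by a nonzero real number. So the set of weights admitting a solution with support $S$ has nonempty interior if $S$ is resonant, and is null otherwise. It remains to take the union over $S$.
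\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lin}]
Assertions 2 and 4 each imply 3. Assertion~3 implies 1: by (F2) there is a full matching, and an inaccessible component of a solution starting at zero remains zero.

Assume 1, and let us prove 2. If $\rank[H(p),B]<n$, then \eqref{eq:kernel} has a solution with $z=e^{-p\omega}$ and some nonempty support $S$. Such a solution has the form $e^{\xi+i\theta}$ with $\xi,\theta\in\Xi$. If this happened for a given $S$ and a non-null set of weights, Lemma~\ref{lem:count} with $\Theta=\Xi$ would give $|N[S]|\le r_S(N[S])+1\le|S|$. This contradicts accessibility. Hence (F2) yields 2.

To prove 4, it suffices by Proposition~\ref{prop:hautus} to find one nonsingular choice of weights with $\rank[K,B]=n$. We use Lin's cactus construction. The arcs of a full matching form disjoint cycles and paths starting at inputs, which together cover $V$. By accessibility, we can order the cycles and select for each one an arc entering it from an input, a path, or an earlier cycle.

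Give weight zero to the arcs that are neither in the matching nor selected. Choose the other weights nonzero and such that $\rank[K,B]=n$ and the numbers
\[
\sigma_\Gamma=\frac{\sum_{\eps\in\Gamma}\log|a_\eps|}{\sum_{\eps\in\Gamma}\tau_\eps}
\]
attached to the cycles $\Gamma$ are distinct. Call each cycle, and each remaining node, a \emph{block}. The blocks form a forest rooted at the inputs.

Suppose that $(g,z)$ solves \eqref{eq:kernel} with $g\ne0$ and $\Log z=-\sigma\omega$. Call a block \emph{active} if $g$ is not identically zero on it; inputs are inactive. An active block that is not a cycle has an active child. On an active cycle with at most one active child, all equations but at most one say that $g_j$ is a nonzero multiple of the next entry. So $g$ vanishes nowhere on such a cycle. If an active cycle $\Gamma$ has no active child, multiplying its equations gives $\sigma=\sigma_\Gamma$.

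It follows that exactly one active block has no active child. The active blocks thus form a single path in the forest, and $g$ vanishes nowhere on them. Consider the tail of the arc entering the first of these blocks. Its equation in \eqref{eq:kernel} has exactly one nonzero term, a contradiction.
\end{proof}

\section{Complexity of the criterion}\label{sec:complexity}

The data of the decision problem are the graph and the integer vectors $\rho_\eps$. The existence of a full matching can be tested in polynomial time. For a given $S$, so can \eqref{eq:count}: the function $\varphi_S$ is computed by Gaussian elimination, and a supermodular function can be maximized in polynomial time \cite{GLS}. What remains is the search over $S$.

\begin{theorem}\label{th:complexity}
For rationally independent $\tau_1,\dots,\tau_n$, one can decide in polynomial time whether System~\eqref{eq:hyp} is exactly controllable for almost all weights. For general travel times, this problem is coNP-complete. The same statements hold for null controllability.
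\end{theorem}

For a node $j_0$, set $\varphi_S^{j_0}(J)=\varphi_S(J)-|J\cap\{j_0\}|$. Call a nonempty set $S$ \emph{$j_0$-resonant} if $\varphi_S^{j_0}\le0$ on all subsets of $N[S]$. A set is resonant if and only if it is $j_0$-resonant for some $j_0$. Indeed, if $\max\varphi_S=1$, then the maximizers are closed under intersection by supermodularity. Since $\varphi_S(\emptyset)=0$, they have a common element, which we take as $j_0$. The remaining implications are immediate.

The next lemma extends the zero forcing rule of strong structural controllability \cite{MZC}, which corresponds to a single node with one term in $S$.

\begin{lemma}\label{lem:forcing}
Assume that $\tau_1,\dots,\tau_n$ are rationally independent. Let $J\subset N[S]$ be minimal for inclusion among the sets with $\varphi_S^{j_0}(J)>0$. Let $A\subset S$ be the set of states occurring in the terms of nodes of $J$ that lie in $S$. Then every $j_0$-resonant set $S'\subset S$ is disjoint from $A$.
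\end{lemma}

\begin{proof}
Suppose that $S'$ meets $A$. Then $J'=J\cap N[S']$ is nonempty, so $J''=J\setminus J'$ satisfies $\varphi_S^{j_0}(J'')\le0$ by minimality. The spaces $L_{S'}(J')$ and $L_S(J'')$ are contained in $L_S(J)$. The first involves only the states in $S'$ and the delays $\tau_j$ with $j\in J'\cap V$. The second involves only the states in $S\setminus S'$ and the delays $\tau_j$ with $j\in J''\cap V$. Their sum is therefore direct, and so is the sum of their projections on $\Q^V$. By \eqref{eq:phi},
\[
0<\varphi_S^{j_0}(J)\le\varphi_{S'}^{j_0}(J')+\varphi_S^{j_0}(J'')\le0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complexity}]
Assume first that the travel times are independent. For each $j_0$, start with $S=V$. As long as some $J\subset N[S]$ has $\varphi_S^{j_0}(J)>0$, choose a minimal one and remove from $S$ the nonempty set $A$ of Lemma~\ref{lem:forcing}. A minimal $J$ is found by going through $N[S]$ and discarding a node whenever the remaining nodes still contain such a set. Each of these tests is a supermodular maximization.

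Throughout the process, $S$ contains every $j_0$-resonant set. After at most $n$ removals, $S$ is either empty or $j_0$-resonant. This decides the existence of a resonant set in polynomial time.

For general travel times, a resonant set is a certificate that can be checked in polynomial time. For hardness we use the problem \textsc{Hall Set}. Its data are a bipartite graph with classes $X$ and $U$ and an integer $k\le|X|$. It asks whether some $X_0\subset X$ with $|X_0|\le k$ has a set of neighbors $U_0$ with $|U_0|<|X_0|$. This problem is NP-hard by a polynomial reduction from \textsc{Clique}; see \cite[Chapter~13]{Cygan}.

Take $U$ as the set of inputs. For each $i\in X$, take two states $i,i'$ with arcs $i\to i$, $i\to i'$ and $i'\to i$, and an arc to $i$ from each of its neighbors in $U$. This graph has a full matching. Give the states the vectors $\rho=(1,t,\dots,t^{2k-1})$, $t=1,\dots,2|X|$, and take $\omega$ with positive entries. Any $2k$ of the resulting delays are rationally independent.

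A resonant set $S$ contains both or neither of $i,i'$, since otherwise $i'$ has exactly one term in $S$. So $S$ consists of the pairs indexed by some $X_0\subset X$. Since $\varphi_S(S)=2|X_0|-\min(2|X_0|,2k)$, we get $|X_0|\le k$. Since $\varphi_S(U_0)\ge2|U_0|-2(|X_0|-1)$, we get $|U_0|<|X_0|$.

Conversely, let $X_0$ be a solution of \textsc{Hall Set} that is minimal for inclusion, and let $S$ consist of the corresponding pairs. Let $I\subset U_0$ be nonempty, with set of neighbors $X_1$ in $X_0$. The neighbors of $X_0\setminus X_1$ lie in $U_0\setminus I$, so minimality gives $|X_0|-|X_1|\le|U_0|-|I|$. Thus $|X_1|\ge|I|+1$. Applying this to each connected component gives $r_S(I)\ge|I|$ for all $I\subset U_0$.

Now let $J$ consist of such a set $I$, one state from each of $p_1$ pairs, and both states of $p_2$ further pairs. Then $r_S(J)=r_S(I)+p_1+p_2$ and $d_S(J)\ge2p_2$. Hence $\varphi_S(J)\le0$, and $S$ is resonant. Theorem~\ref{th:main} concludes the proof.
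\end{proof}

\section{Application to flows in networks}\label{sec:flows}

\subsection{Statement of the problem}

Let $(V,E)$ be a strongly connected directed multigraph with at least one edge, and let $C\subset V$ be a nonempty set of controlled vertices. Each edge $\eps$ carries a transport equation with travel time $\tau_\eps$ and attenuation factor $e^{-\zeta_\eps}$, where $\zeta_\eps\in\R$ is fixed. At a vertex $v$, the incoming flow and a control $u_v$ are added and then split among the outgoing edges. Here $u_v=0$ for $v\notin C$. The flow $y_\eps$ entering $\eps$ satisfies
\begin{equation}\label{eq:flow}
y_\eps(t)=w_\eps\Big(u_{\eps^-}(t)+\sum_{\tilde\eps^+=\eps^-}e^{-\zeta_{\tilde\eps}}\,y_{\tilde\eps}(t-\tau_{\tilde\eps})\Big).
\end{equation}
The \emph{routing} $w$ belongs to the product of open simplices
\[
\mathcal W=\Big\{w\in(0,\infty)^E\ \Big|\ \sum_{\eps^-=v}w_\eps=1\text{ for all }v\in V\Big\},
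\]
which we endow with the Lebesgue measure of its affine hull.

This is the model of \cite[Section~6]{CFMS}, with one control for each vertex of $C$. Edges leaving the same vertex receive proportional signals, which is why approximate controllability forces the network to be a cycle \cite[Proposition~6.2]{CFMS}. Null controllability is not subject to this restriction. By linearity, it is the same as the ability to steer any state onto any given trajectory.

\subsection{A graph criterion for null controllability}

For $S\subset V$ and $v\in V$, list the heads of the edges going from $v$ into $S$, with multiplicity, and add $v$ to the list if $v\in S$. Let $n_v(S)$ be the length of this list. The \emph{link graph} of $S$ is the undirected multigraph on $S$ with one edge for each $v$ such that $n_v(S)=2$. That edge joins the two entries of the list, and may be a loop.

\begin{theorem}\label{th:flow}
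Assume that the travel times $\tau_\eps$ are rationally independent. System~\eqref{eq:flow} is null controllable in time $\sum_\eps\tau_\eps$ for almost every routing if and only if every nonempty set $S\subset V\setminus C$ has one of the following properties:
\begin{enumerate}
\item $n_v(S)=1$ for some $v\in V$;
\item the link graph of $S$ has at least two cycles.
\end{enumerate}
If this condition fails, there is a nonempty open set of routings for which the system is not null controllable in any time.
\end{theorem}

\begin{proof}
Take $\omega=(\tau_\eps)_\eps$. Let $\G$ be the delay graph whose states are the vertices and whose arcs between states are the edges, with one additional input and arc for each vertex of $C$.

System~\eqref{eq:flow} has the form \eqref{eq:diff}. Given $\tilde g\in\C^E$, set $g_v=\sum_{\eps^-=v}w_\eps\tilde g_\eps$. Then $\tilde g$ lies in the left kernel of the matrix in \eqref{eq:H} if and only if $\tilde g_\eps=e^{-\zeta_\eps}z_\eps g_{\eps^+}$ for all $\eps$ and $g$ vanishes on $C$. So \eqref{eq:H} fails exactly when the weights $a_\eps=w_\eps e^{-\zeta_\eps}$ are singular for $\G$. The values of the nonzero weights on the input arcs play no role.

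We now identify the resonant sets. A resonant set $S$ avoids $C$ and has $n_v(S)\ne1$ for all $v$, since no node can have exactly one term in $S$. For a set with these two properties, independence of the delays gives $\dim_\Q L_S(J)=\sum_{v\in J}(n_v(S)-1)$. Hence
\[
\varphi_S(J)=\sum_{v\in J}(3-n_v(S))-r_S(J).
\]
Removing from $J$ the vertices with $n_v(S)\ge3$ does not decrease this quantity. On the other vertices it equals $|J|-r_S(J)$, whose maximum is the dimension of the cycle space of the link graph. So the condition of the theorem says exactly that $\G$ has no resonant set.

It remains to pass from free weights to routings. The signs of the $a_\eps$ are irrelevant, since they can be absorbed in the $z_\eps$. Theorem~\ref{th:graph} therefore holds on $(0,\infty)^E$. Fix a vertex $v_0$. For $w\in\mathcal W$, $\sigma\in\R$ and $h\in(0,\infty)^V$ with $h_{v_0}=1$, set
\[
\Psi(w,\sigma,h)=\big(w_\eps e^{-\zeta_\eps+\sigma\tau_\eps}\,h_{\eps^-}/h_{\eps^+}\big)_{\eps\in E}.
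\]
The substitution $g_v\mapsto h_vg_v$, $z\mapsto e^{-\sigma\omega}z$ shows that whether $\Psi(w,\sigma,h)$ is singular depends only on $w$.

We claim that $\Psi$ is a diffeomorphism onto $(0,\infty)^E$. Given $a$, consider the irreducible nonnegative matrix whose entry $(v,v')$ is the sum of $a_\eps e^{\zeta_\eps-\sigma\tau_\eps}$ over the edges from $v$ to $v'$. The equation $\Psi(w,\sigma,h)=a$ has a solution $w\in\mathcal W$, necessarily unique, exactly when $h$ is an eigenvector of this matrix for the eigenvalue $1$. The Perron eigenvalue is simple, has negative derivative in $\sigma$, and decreases from $+\infty$ to $0$. Hence $\sigma$, $h$ and $w$ are uniquely determined and depend smoothly on $a$, which proves the claim.

Thus the routings for which \eqref{eq:H} fails form a null set if $\G$ has no resonant set, and a set with nonempty interior otherwise. We conclude by Proposition~\ref{prop:hautus}.
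\end{proof}

For instance, the complete directed graph without loops on $k\ge3$ vertices needs exactly $k-2$ controlled vertices. Indeed, a singleton has property~1, a pair has a link graph made of $k$ parallel edges, and a larger set has neither property.

\subsection{A topological necessary condition}

The \emph{directed pathwidth} of a network is the least integer $\kappa$ with the following property: the vertices can be listed so that, at each stage, at most $\kappa$ listed vertices have an edge to an unlisted one. If every edge comes with its reverse, this is the usual pathwidth \cite{Kinnersley}. The next bound is analogous to the one known for the zero forcing number \cite{Barioli}.

\begin{corollary}\label{cor:pathwidth}
Assume that the travel times are rationally independent and that System~\eqref{eq:flow} is null controllable for almost every routing. Then the directed pathwidth of the network is at most $2|C|$.
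\end{corollary}

\begin{proof}
Let $m=|C|$, and list the vertices of $C$ first. Let $S\subset V\setminus C$ be the current set of unlisted vertices, and let $\partial S=N[S]\setminus S$. Initially $|\partial S|\le m$.

If $S$ is nonempty, Theorem~\ref{th:flow} provides either a vertex $v$ with $n_v(S)=1$ or a cycle in the link graph. In the first case, let $J=\{v\}$ and let $A$ consist of the only entry in the list of $v$. In the second case, let $A$ be the vertex set of the cycle and let $J$ index its edges. In both cases $|A|=|J|\ge1$, and the lists of the vertices of $J$ are contained in $A$. Thus $N[S\setminus A]\subset N[S]\setminus J$, which gives $|\partial(S\setminus A)|\le|\partial S|\le m$.

It remains to order $A$. Since $J\cap S\subset A$, we have $|A\setminus J|=|J\setminus S|\le m$. List $A\setminus J$ first. Each vertex of $A\cap J$ has at most one edge into $S$, and its head belongs to $A$. If these edges form no directed cycle, list the vertices of $A\cap J$ so that each comes after the head of its edge. None of them then has an edge to an unlisted vertex when it is listed.

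If these edges do form a directed cycle, it is the chosen cycle of the link graph, and $A=J$. List it backwards, so that only its first vertex can have an edge to an unlisted one. In both cases, at most $|\partial S|+m\le2m$ listed vertices have such an edge at any stage. We then continue with $S\setminus A$.
\end{proof}

The bound is attained by the complete directed graph on three vertices. It shows that a $k\times k$ grid with two-way edges and rationally independent travel times needs at least $k/2$ controlled vertices to be null controllable for almost every routing.

\appendix
\section{Appendix}

We prove Proposition~\ref{prop:hautus}. Let $\mathcal M$ be the convolution algebra of real Radon measures with compact support in $(-\infty,0]$. Let $L^q_c$ be the space of $L^q$ functions with compact support in $(-\infty,0]$. States are extended by zero and viewed in $(L^q_c)^n$. We write $\widehat f(p)=\int e^{-pt}\,df(t)$ and $Q=\diag(\delta_{-\tau_j})-K\delta_0$, so that $\widehat Q=H$.

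We use the following corona theorem from \cite{FC}, in the form quoted in \cite[Section~5.2]{CFMS}. \emph{If $f_1,\dots,f_k\in\mathcal M$ are finite linear combinations of Dirac masses and $\inf_{p\in\C}\sum_i|\widehat f_i(p)|>0$, then the ideal they generate in $\mathcal M$ contains $\delta_0$.}

\begin{proof}[Proof of Proposition~\ref{prop:hautus}]
\emph{Trajectories.} Let $y$ solve \eqref{eq:diff} on $(-T,0)$, with control $u$, initial state $\phi$ and final state $\psi$. Set $v_j(t)=y_j(t-\tau_j)$ on $(-T,0)$, and extend $u$ and $v$ by zero. The $j$th component of $Q*v-Bu$ is $y_j$ multiplied by
\[
\mathbf 1_{(-T-\tau_j,-\tau_j)}-\mathbf 1_{(-T,0)}=\mathbf 1_{(-T-\tau_j,-T)}-\mathbf 1_{(-\tau_j,0)}.
\]
Therefore
\begin{equation}\label{eq:traj}
\psi=\delta_{-T}*\phi-Q*v+Bu .
\end{equation}

Conversely, suppose that a state $\psi$ equals $-Q*v+Bu$, with $v$ and $u$ having entries in $L^q_c$. Then $y=Kv+Bu$ satisfies $y_j=\psi_j+v_j(\cdot+\tau_j)$. Hence $y_j=\psi_j$ on $(-\tau_j,0)$, and $y_j(t-\tau_j)=v_j(t)$ for $t<0$. So $y$ is a trajectory from zero to $\psi$. By (F1), $\psi$ is reachable from zero in time $T_*$.

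\medskip\noindent
\emph{Sufficiency.} Assume \eqref{eq:H}, and let $\Delta_1=\det H,\Delta_2,\dots,\Delta_k$ be the maximal minors of $[H,B]$. Write $\Delta_1(p)=e^{pT_0}\Delta_0(p)$, where $T_0\in[0,T_*]$ is the smallest exponent occurring in $\Delta_1$. The function $|\Delta_0|$ is bounded below outside some vertical strip. On that strip, $\sum_{i\ge1}|\Delta_i|$ is bounded below by \eqref{eq:H} and compactness.

The corona theorem thus applies to $\Delta_0,\Delta_2,\dots,\Delta_k$. It shows that $\delta_{-T_0}$ lies in the ideal generated by the maximal minors of $[Q,B\delta_0]$. By Cramer's rule, there are matrices $P_1,P_2$ over $\mathcal M$ with
\begin{equation}\label{eq:bezout}
Q*P_1+BP_2=\delta_{-T_0}I_n .
\end{equation}
Convolve \eqref{eq:bezout} with $\delta_{T_0-T_*}*\phi$, and use \eqref{eq:traj} with $T=T_*$ and zero control. It follows that the free evolution of $\phi$ over time $T_*$ is reachable from zero in time $T_*$. By linearity, this is null controllability.

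If moreover $\rank[K,B]=n$, then $\sum_{i\ge1}|\Delta_i|$ is also bounded below as $\Re p\to-\infty$, hence on all of $\C$. Then \eqref{eq:bezout} holds with $T_0$ replaced by $0$, and every state is reachable in time $T_*$.

\medskip\noindent
\emph{Necessity.} Assume null controllability in time $T$. Apply the open mapping theorem to the closed subspace of pairs $(\phi,u)$ with final state zero. It shows that each $\phi$ can be steered to zero with $\|v\|_{L^q}$ bounded by a fixed multiple of $\|\phi\|_{\Sigma^q}$. The same holds for complex states.

If \eqref{eq:H} fails, there are $g\ne0$ and a sequence $(p_k)$ with constant real part such that $g^TB=0$ and $g^TH(p_k)\to0$. Take the bounded sequence of states $\phi^k_j(t)=\bar g_je^{p_kt}$. The Laplace transform of \eqref{eq:traj} at $p_k$ gives
\[
e^{p_kT}\sum_j\tau_j|g_j|^2=g^TH(p_k)\,\widehat{v^k}(p_k)\longrightarrow0,
\]
a contradiction. Exact controllability implies null controllability, hence \eqref{eq:H}. By (F1) and (F2), it also implies $\rank[K,B]=n$.

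\medskip\noindent
\emph{Openness.} For $K$ in a bounded set, the matrix $\diag(z^{-\rho_j})-K$ is invertible when $\Log z=-\sigma\omega$ with $\sigma$ larger than some $\sigma_0$. The matrices $\diag(z^{-\rho_j})$ with $\sigma\le\sigma_0$, together with the zero matrix, form a compact set. The two rank conditions therefore persist under small changes of $(K,B)$.
\end{proof}

\end{document}
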